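\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inv}{^{-1}}

\title{ON SYMMETRIC RANK-ONE UPDATES THAT REPRODUCE THE METHOD OF
CONJUGATE GRADIENTS: A SHORT PROOF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forsgren and Odland determined when a quasi-Newton method with exact
linesearch follows the preconditioned method of conjugate gradients on a
strictly convex quadratic function. They found all symmetric rank-one
updates with this property, and identified those that keep the
quasi-Newton matrix positive definite.

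We give a short proof of this characterization in its full generality.
The updated matrix is applied to two consecutive conjugate gradient
directions. Nonsingularity, the new search direction, the exact range of
positive definiteness and the hereditary property are all read off from
these two products. No determinant, eigenvalue or inverse of a
quasi-Newton matrix is needed.
\end{abstract}

\section{Introduction}

The setting of this paper is the problem
\begin{equation}\label{qp}\tag{QP}
\mathop{\mathrm{minimize}}_{x\in\R^n}\quad \tfrac12 x^THx+c^Tx,
\end{equation}
with $H$ symmetric and positive definite. We write $g_k=Hx_k+c$ for the
gradient at the iterate $x_k$. A quasi-Newton method (QN) moves from $x_k$
along the solution $p_k$ of $B_kp_k=-g_k$. If the linesearch is exact and
every $p_k$ is a nonzero multiple of the corresponding direction of the
preconditioned method of conjugate gradients (PCG), then the two methods
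visit the same points.

It is classical that this happens for the Broyden and Huang families of
updates \cite{Huang,Nazareth}, and a necessary and sufficient condition
involving all earlier iterations was given by Kolda, O'Leary and Nazareth
\cite{KON}. Forsgren and Odland \cite{FO} gave a condition on $B_k$ that
involves iterations $k-1$ and $k$ alone. From it they derived the theorem
that is our main concern: the symmetric rank-one updates that reproduce
PCG are exactly
\begin{equation}\label{r1}
B_k=B_{k-1}-\frac{u_ku_k^T}{(\gamma_k-1)\,g_{k-1}^Tp_{k-1}},
\qquad u_k=\gamma_kg_k-g_{k-1},
\end{equation}
where $\gamma_k$ avoids three exceptional values, and positive
definiteness is preserved precisely on two explicit intervals of
$\gamma_k$. Their proof computes $\det(B_k)/\det(B_{k-1})$, invokes the
interlacing of eigenvalues, and examines the sign of the resulting
rational function.

We show that these steps can be left out. The matrix \eqref{r1} maps the
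previous PCG direction to a multiple of $g_k-g_{k-1}$, and the current one
to a multiple of $g_k$. If both multiples are nonzero, then $u_k$ lies in
the range of $B_k$, so no rank is lost in the update. The same two
products write $x^TB_kx$ as two weighted squares plus a term that the
update leaves unchanged, which settles positive definiteness. The
preconditioner $M$ costs nothing in this argument, so we keep it
throughout; the unpreconditioned statements are the case $M=I$.

Section~\ref{sec-background} recalls PCG and QN. The condition on $B_k$ is
proved in Section~\ref{sec-B}. Section~\ref{sec-U} treats update matrices,
with the main theorem in Section~\ref{sec-rank1}. The proof is compared
with earlier ones in Section~\ref{sec-compare}, and
Section~\ref{sec-conclusion} concludes.

\section{Background}\label{sec-background}

An \emph{exact linesearch method} for \eqref{qp} starts from a given $x_0$
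and, as long as $g_k\ne0$, selects a direction $p_k$ and sets
\begin{equation}\label{step}
\theta_k=-\frac{g_k^Tp_k}{p_k^THp_k},\qquad
x_{k+1}=x_k+\theta_kp_k,\qquad g_{k+1}=g_k+\theta_kHp_k.
\end{equation}
Multiplying $p_k$ by a nonzero scalar does not alter the step
$\theta_kp_k$.

\begin{definition}[PCG]
Let $M=M^T\succ0$. PCG is the exact linesearch method with directions
\begin{equation}\label{pcg}\tag{PCG}
p_0^{PCG}=-M\inv g_0,\qquad
p_k^{PCG}=-M\inv g_k+
\frac{g_k^TM\inv g_k}{g_{k-1}^TM\inv g_{k-1}}\,p_{k-1}^{PCG},\quad k\ge1.
\end{equation}
\end{definition}

\begin{definition}[QN]
QN is any exact linesearch method whose directions solve $B_kp_k=-g_k$
for nonsingular matrices $B_k$.
\end{definition}

We quote a single result, the classical orthogonality of Hestenes and
Stiefel \cite[Theorem~5:1]{HS}, which is also taken for granted in
\cite{FO}. In preconditioned form, see, e.g.,
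\cite[Propositions~2.3 and~2.4]{BCDMO}, it says that PCG stops with
$g_r=0$ for some $r\le n$, and that
\begin{equation}\label{orth}
g_j^TM\inv g_i=0\quad\text{and}\quad g_j^Tp_i^{PCG}=0,
\qquad 0\le i<j\le r.
\end{equation}
The following assumption, which is that of \cite{FO}, is in force from
here on.

\begin{assumption}\label{ass}
The index $k$ satisfies $1\le k<r$, and the steps taken so far have used
directions $p_i=\delta_ip_i^{PCG}$ with $\delta_i\ne0$, $0\le i<k$.
\end{assumption}

The gradients $g_0,\dots,g_k$ are then those of PCG. We abbreviate
\[
p=p_{k-1},\qquad q=p_k^{PCG},\qquad a=g_k^TM\inv g_k>0,\qquad
b=g_{k-1}^Tp_{k-1}.
\]
By \eqref{pcg} and \eqref{orth},
$b=-\delta_{k-1}\,g_{k-1}^TM\inv g_{k-1}\ne0$. Hence \eqref{pcg} becomes
\begin{equation}\label{q}
q=-M\inv g_k-\frac ab\,p,
\end{equation}
and \eqref{orth} gives the four inner products
\begin{equation}\label{ip}
g_k^Tp=0,\qquad g_{k-1}^Tp=b,\qquad g_k^Tq=g_{k-1}^Tq=-a.
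\end{equation}

\section{Necessary and sufficient conditions on the QN matrix}\label{sec-B}

We begin with the condition on $B_k$ of \cite[Propositions~1 and~4]{FO}.

\begin{proposition}\label{prop-B}
Let $A_k=I-pg_k^T/b$. Then $A_k\inv=I+pg_k^T/b$ and $MA_kq=-g_k$. If $B_k$
is nonsingular, $B_kp_k=-g_k$ and $\delta_k\ne0$, the following are
equivalent:
\begin{enumerate}
\item[(a)] $p_k=\delta_kp_k^{PCG}$;
\item[(b)] $B_kA_k\inv M\inv g_k=g_k/\delta_k$;
\item[(c)] $B_k=A_k^TW_kA_k$ for a nonsingular $W_k$ with
$W_kM\inv g_k=g_k/\delta_k$.
\end{enumerate}
In (c), $B_k\succ0$ exactly when $W_k\succ0$.
\end{proposition}

\begin{proof}
From $g_k^Tp=0$ we get the stated inverse, and also $A_k^Tg_k=g_k$.
Equation \eqref{q} reads $q=-A_k\inv M\inv g_k$, so (a) and (b) both say
that $B_kq=-g_k/\delta_k$. In (c), $W_k$ can only be the nonsingular
matrix $A_k^{-T}B_kA_k\inv$, and multiplication by $A_k^T$ turns the
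condition on it into (b). The last claim holds because
$x^TB_ky=(A_kx)^TW_k(A_ky)$ for all $x$ and $y$.
\end{proof}

This proposition is a change of variables, and the proof is a condensed
form of the one in \cite{FO}. Nothing below depends on it.

\section{Conditions on update matrices}\label{sec-U}

Now let $B_k=B_{k-1}+U_k$. As in \cite{FO}, the matrix $B_{k-1}$ is
nonsingular, need not be symmetric, and satisfies
\begin{equation}\label{prev}
B_{k-1}p_{k-1}=-g_{k-1},\qquad B_{k-1}M\inv g_k=g_k.
\end{equation}
Put $\hat\gamma_k=b/a$. The parameter $\gamma_k$ of \eqref{r1} is tied to
the scaling $\delta_k$ by
\begin{equation}\label{link}
\frac1{\delta_k}=1-\frac{\gamma_k}{\hat\gamma_k}.
\end{equation}
This relation pairs each $\gamma_k\ne\hat\gamma_k$ with exactly one
$\delta_k\ne0$, and conversely. We denote the two resulting maps by
$\delta_k(\cdot)$ and $\gamma_k(\cdot)$. If $\hat\gamma_k=1$, then
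$\delta_k(1)$ is undefined, and its exclusion below is void.

\begin{proposition}\label{prop-U}
Assume \eqref{prev}. Let $\delta_k\ne0$, $\gamma_k=\gamma_k(\delta_k)$ and
$u_k=\gamma_kg_k-g_{k-1}$. For an arbitrary matrix $U_k$, the vector
$p_k=\delta_kq$ solves $B_kp_k=-g_k$ if and only if
$U_kq=u_k/\hat\gamma_k$.
\end{proposition}

\begin{proof}
By \eqref{q} and \eqref{prev}, $B_{k-1}q=-g_k+g_{k-1}/\hat\gamma_k$. Thus,
for every real $\gamma_k$,
\begin{equation}\label{res}
B_{k-1}q+\frac{u_k}{\hat\gamma_k}
=-\Bigl(1-\frac{\gamma_k}{\hat\gamma_k}\Bigr)g_k.
\end{equation}
By \eqref{link}, the right-hand side equals $-g_k/\delta_k$.
\end{proof}

For nonsingular $B_k$ the solution is unique, and
Proposition~\ref{prop-U} is then \cite[Propositions~2 and~5]{FO}.

\subsection{Symmetric rank-one update matrices}\label{sec-rank1}

We can now prove the main theorem, \cite[Propositions~3 and~6]{FO}.

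\begin{theorem}[Forsgren and Odland]\label{thm}
Let Assumption~\ref{ass} hold, and let $B_{k-1}$ be a nonsingular matrix
satisfying \eqref{prev}.
\begin{enumerate}
\item[(i)] If $\gamma_k\notin\{0,\hat\gamma_k,1\}$, then the matrix $B_k$
of \eqref{r1} is nonsingular, and the solution of $B_kp_k=-g_k$ is
$p_k=\delta_k(\gamma_k)\,p_k^{PCG}$.
\item[(ii)] Suppose that $B_k-B_{k-1}$ is symmetric of rank one, and that
$p_k=\delta_kp_k^{PCG}$ solves $B_kp_k=-g_k$, where
$\delta_k\notin\{0,\delta_k(1),1\}$. Then $B_k$ is the matrix \eqref{r1}
with $\gamma_k=\gamma_k(\delta_k)$, and it is nonsingular.
\item[(iii)] Suppose that $B_{k-1}=B_{k-1}^T\succ0$ and $\gamma_k\ne1$.
The matrix \eqref{r1} is positive definite if and only if $\gamma_k>1$ or
$\hat\gamma_k<\gamma_k<0$. Under \eqref{link}, these ranges correspond to
$0<\delta_k<\delta_k(1)$ and $\delta_k>1$, respectively.
\item[(iv)] Suppose that $B_0=M$, that $B_ip_i=-g_i$ for $0\le i\le k$,
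and that $B_1,\dots,B_k$ are generated by \eqref{r1} with
$\gamma_i\notin\{0,\hat\gamma_i,1\}$. Then
\[
B_kp_i=\frac{\gamma_{i+1}\theta_i}{\gamma_{i+1}-1}\,Hp_i,\qquad 0\le i<k.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the subscript $k$ from $\gamma$, $\hat\gamma$, $\delta$ and $u$.
By \eqref{ip},
\begin{equation}\label{up}
u^Tp=-b,\qquad u^Tq=-(\gamma-1)a.
\end{equation}
So for any $\gamma\ne1$, the update matrix $-uu^T/((\gamma-1)b)$ of
\eqref{r1} maps $p$ to $u/(\gamma-1)$ and $q$ to $u/\hat\gamma$. With
$B_{k-1}p=-g_{k-1}$ and \eqref{res}, this gives
\begin{equation}\label{key}
B_kp=\frac{\gamma}{\gamma-1}\,(g_k-g_{k-1}),\qquad
B_kq=-\Bigl(1-\frac{\gamma}{\hat\gamma}\Bigr)g_k.
\end{equation}

(i) Both coefficients in \eqref{key} are nonzero, so the range of $B_k$
contains $g_k$ and $g_{k-1}$, hence $u$. Every vector $B_{k-1}x$ is $B_kx$
plus a multiple of $u$. The range of $B_k$ therefore contains that of
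$B_{k-1}$, which is $\R^n$. Thus $B_k$ is nonsingular, and the second
equation of \eqref{key} gives $p_k=\delta(\gamma)q$.

(ii) Here $\gamma=\gamma(\delta)\notin\{0,\hat\gamma,1\}$. For
$U_k=B_k-B_{k-1}$, Proposition~\ref{prop-U} gives $U_kq=u/\hat\gamma$, so
$q^TU_kq=-(\gamma-1)a/\hat\gamma\ne0$ by \eqref{up}. Since $U_k$ has the
form $\pm ww^T$,
\[
U_k=\frac{(U_kq)(U_kq)^T}{q^TU_kq}=-\frac{uu^T}{(\gamma-1)b}.
\]
This is \eqref{r1}, and $B_k$ is nonsingular by (i).

(iii) Now $b=-p^TB_{k-1}p<0$, so $\hat\gamma<0$. Given $x\in\R^n$, put
$s=(g_{k-1}-g_k)^Tx/b$ and $t=-g_k^Tx/a$. By \eqref{ip},
\[
x=sp+tq+v,\quad\text{with}\quad g_k^Tv=g_{k-1}^Tv=0.
\]
Then $B_kv=B_{k-1}v$, and \eqref{key} shows that the cross terms
$p^TB_kq$, $v^TB_kp$ and $v^TB_kq$ vanish. As $B_k$ is symmetric,
\eqref{key} and \eqref{ip} yield
\begin{equation}\label{squares}
x^TB_kx=|b|\,\frac{\gamma}{\gamma-1}\,s^2
+a\Bigl(1-\frac{\gamma}{\hat\gamma}\Bigr)t^2+v^TB_{k-1}v.
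\end{equation}
Hence $B_k\succ0$ if the coefficients of $s^2$ and $t^2$ are positive, and
the choices $x=p$ and $x=q$ show that this is necessary. The first
coefficient is positive exactly when $\gamma\notin[0,1]$, and the second
exactly when $\gamma>\hat\gamma$. These are the stated ranges of $\gamma$.
The increasing affine function $1-\gamma/\hat\gamma$, which equals
$1/\delta$, maps $(1,\infty)$ onto $(1/\delta(1),\infty)$, where
$\delta(1)>0$, and maps $(\hat\gamma,0)$ onto $(0,1)$. This gives the
ranges of $\delta$.

(iv) The first equation of \eqref{key} used only
$B_{k-1}p_{k-1}=-g_{k-1}$ and $g_k^Tp_{k-1}=0$, so it also holds with
$i+1$ in place of $k$. Since $g_{i+1}-g_i=\theta_iHp_i$, it gives the
claimed value for $B_{i+1}p_i$. The later updates do not change this
product, because $u_j^Tp_i=0$ for $i+2\le j\le k$ by \eqref{orth}.
\end{proof}

No update is lost by the exclusions in (ii). The value $\delta_k=0$
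contradicts $g_k\ne0$. For $\delta_k=1$, the proof of (ii) forces
\eqref{r1} with $\gamma_k=0$, and then $B_kp=0$ by \eqref{key}, so $B_k$
is singular. For $\delta_k=\delta_k(1)$, Proposition~\ref{prop-U} and
\eqref{up} give $U_kq\ne0$ but $q^TU_kq=0$, which is impossible for
$U_k=\pm ww^T$.

Moreover, \eqref{prev} holds automatically when QN starts from $B_0=M$ and
uses \eqref{r1}, since $u_i^TM\inv g_k=0$ for $1\le i<k$ by \eqref{orth}.
By (i) and induction, such a method visits the PCG iterates for every
admissible choice of parameters.

\begin{example}
We illustrate \eqref{key} and \eqref{squares} on data from
\cite[Example~1]{FO}. Let $H=\operatorname{diag}(2,1)$, $c=-(1,1)^T$,
$x_0=0$ and $B_0=M=I$. For $k=1$,
\[
p=-g_0=\begin{pmatrix}1\\1\end{pmatrix},\quad
g_1=\frac13\begin{pmatrix}1\\-1\end{pmatrix},\quad
q=\frac19\begin{pmatrix}-2\\4\end{pmatrix},\quad
a=\frac29,\quad b=-2,\quad\hat\gamma_1=-9.
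\]
The scaling $\delta_1=2$ corresponds to $\gamma_1=-9/2$, for which
\[
B_1=\frac1{44}\begin{pmatrix}43&5\\5&19\end{pmatrix},\qquad
B_1p=\frac9{11}(g_1-g_0),\qquad B_1q=-\frac12g_1.
\]
The update matrix is negative semidefinite, yet
$x^TB_1x=\frac{18}{11}s^2+\frac19t^2$ for $x=sp+tq$.
\end{example}

\section{On the relation to earlier proofs}\label{sec-compare}

The only earlier complete proof of Theorem~\ref{thm} that we know of is
the one in \cite{FO}. There, \eqref{r1} is derived from
Propositions~\ref{prop-B} and~\ref{prop-U} under the provisional
assumption that $B_k$ is nonsingular. To remove that assumption, $B_{k-1}$
is factored out and the determinant of a rank-one modification of the
identity is evaluated. The outcome can be written
\[
\frac{\det(B_k)}{\det(B_{k-1})}
=\frac{\gamma_k}{\gamma_k-1}\Bigl(1-\frac{\gamma_k}{\hat\gamma_k}\Bigr).
\]
The interlacing theorem then reduces positive definiteness to the sign of
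this expression. The hereditary property takes a further calculation, and
the preconditioned case is reached through a Cholesky factor of $M$.

Both equations of \eqref{key} are thus contained in \cite{FO}, but as end
results. What is new here is to establish them first and to deduce the
rest from them. The determinant records only the product of their two
coefficients. Keeping the coefficients apart makes the determinant
calculation, the interlacing theorem and the provisional assumption
unnecessary, and no other theorem is brought in to replace them.

The individual devices are familiar. Part (ii) is the textbook derivation
of the SR1 update, see, e.g., \cite[Section~6.2]{NW}, with
$B_k(\delta_kq)=-g_k$ in the role of the secant condition. This analogy is
pointed out in \cite{FO}, and our part (iv) also follows that paper.
Splitting a vector into a component on which the new matrix is prescribed
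and a conjugate remainder is a standard way to show that updates of DFP
and BFGS type are positive definite; see Gower and Gondzio
\cite[Lemma~2.1 and Proposition~2.2]{GG}, whose updates extend those of
Schnabel \cite{Schnabel}. In \eqref{squares} it applies to a rank-one
update, and gives an exact criterion, because \eqref{key} prescribes $B_k$
on a whole plane.

The closest later work is that of Ek and Forsgren
\cite[Propositions~4.1 and~4.2]{EF}. They embed \eqref{r1} in a
two-parameter family of updates, which they identify with the symmetric
Huang family through a scaled secant condition like the first equation of
\eqref{key}. They assume that $B_k$ is nonsingular and that the range of
the update is spanned by $g_{k-1}$ and $g_k$, and they state a sufficient
condition for positive definiteness. Bourhis et al.\
\cite[Theorem~3.1]{BCDMO} compute the scaling $\delta_k$ for the Broyden
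family, quoting known criteria for singularity and definiteness. Of the
updates \eqref{r1}, that family contains only SR1. Finally, an inductive
approach suggested by a referee is outlined in \cite[Section~5]{FO}, where
it is noted that it would not yield the converse (ii).

\section{Conclusion}\label{sec-conclusion}

We have reproved, with an arbitrary positive definite preconditioner, the
conditions of Forsgren and Odland for QN to follow PCG, and their
description of the symmetric rank-one updates that achieve this. The
description rests on the two products \eqref{key}, which also explain its
form. The exceptional values $0$, $1$ and $\hat\gamma_k$ are the zero and
the pole of the first coefficient and the zero of the second. The two
intervals of positive definiteness say that $B_k$ has positive curvature
along the previous search direction and along the new one.

\end{document}
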